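\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\title[Minimum-Cost Bases of Logic Functions]{Minimum-Cost Bases of Logic Functions:
NEXP-Completeness for Weighted and Exponential Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\Opt}{\mathit{Opt}}

\begin{document}

\begin{abstract}
Given a sum-of-products and a positive additive cost, is there an equivalent sum of
primes within a given budget? When products or literals are counted, this problem is
known to be $\Sigma_2^p$-complete. We prove that it is NEXP-complete when variables
have weights written in binary, even with two weights and three factors per input
product. It is also NEXP-complete for fixed costs such as $2^{d}$ or $2^{-d}$ for a
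product with $d$ factors. For binary weights and for the cost $2^d$, approximation
within some fixed power of the input length is NEXP-hard.
\end{abstract}

\maketitle

\section{Introduction}
A \emph{logic function} is a map $f:\{0,1\}^n\to\{0,1\}$. Following Feit \cite{Feit},
we write `$*$' for AND, `$+$' for OR, and $x'$ for the negation of $x$. A
\emph{product} $X$ is an AND of literals in distinct variables. These literals are its
\emph{factors}, and $|X|$ is their number. We say that $X$ \emph{contains} the points
of $\{0,1\}^n$ at which it equals $1$.

\begin{definition}
An \emph{implicant} of $f$ is a product that contains no zero of $f$. A \emph{prime} is
an implicant whose set of factors is minimal. A \emph{basis} is a set of primes with
sum $f$. A prime is \emph{Essential} if it contains a point that no other prime contains.
\end{definition}

For example, the function
\begin{equation}\label{example}
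f=p*r~+~p'*x~+~p'*y~+~p*x'*y'
\end{equation}
has six primes: the four shown, $r*x$, and $r*y$. The last three products in
\eqref{example} are Essential. A basis is completed either by $p*r$ or by the pair
$r*x,~r*y$. The pair is the better choice if $p$ is an expensive signal.

Let $C$ give each product a positive cost, and let the cost of a basis be the sum of the
costs of its members. Write $\Opt(f)$ for the least cost of a basis. The following
problem goes back to Quine \cite{Quine}, and is the subject of \cite{Feit}.
\begin{quote}\emph{Minimum-Cost Basis. Given a sum-of-products $f$ and a rational
number $B$ in binary, decide whether $\Opt(f)\le B$.}\end{quote}
If adding a factor always raises the cost of a product, then $\Opt(f)$ is also the least
cost of any sum-of-products for $f$.

The problem is $\Sigma_2^p$-complete when the cost counts factors or counts products
\cite{Umans,UVS}. Feit allows every positive additive cost. She partitions the primes
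into Independent Ancestor Sets that do not depend on the cost, and seeks conditions
under which the resulting subproblems are easy. This paper shows that simple
costs of this more general kind make the problem complete for nondeterministic
exponential time, NEXP.

\begin{definition}
A \emph{weighted cost} gives each variable a positive integer weight, written in binary
as part of the input. A product costs the total weight of its variables.

An \emph{exponential cost} is a fixed cost $C(X)=\gamma(|X|)$, where $\gamma(d)$ is a
positive rational computable in time polynomial in $d$, and for some rational $\beta>1$
either
\[\gamma(d+1)\ge\beta\gamma(d)\ \text{ for all } d\ge1,\qquad\text{or}\qquad
\gamma(d)\ge\beta\gamma(d+1)\ \text{ for all } d\ge1.\]
We call these two kinds \emph{increasing} and \emph{decreasing}.\footnote{The empty
product is a prime only of the constant function $1$. We give it cost $1$.}
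\end{definition}

For instance, with $\gamma(d)=2^{-d}$ a basis costs the expected number of its products
that are $1$ at a uniformly random input. With $\gamma(d)=2^{1-d}(1-2^{-d})$ it costs the
expected number that switch between two independent random inputs.

\begin{theorem}[Hardness Theorem]\label{hardness}
Minimum-Cost Basis is NEXP-complete
\begin{enumerate}
\item for weighted costs, even if there are only two distinct weights and every input
product has at most three factors;
\item for every exponential cost.
\end{enumerate}
In both cases this holds even if the input is a sum of primes of which at most one is
not Essential.
\end{theorem}

All reductions are polynomial-time many-one. Since $\mathrm{NP}\ne\mathrm{NEXP}$, these
problems lie outside NP, with no unproved assumption. They cannot be solved in
polynomial space unless $\mathrm{PSPACE}=\mathrm{NEXP}$.

\begin{theorem}[Approximation Theorem]\label{approx}
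Take either the setting of Theorem \ref{hardness}(1), or the cost $\beta^{|X|}$ for a
fixed rational $\beta>1$. There is an $\varepsilon>0$ such that, on inputs of length $s$,
it is NEXP-hard to distinguish $\Opt(f)\le B$ from $\Opt(f)>s^\varepsilon B$. Here the
input may have many non-Essential primes.
\end{theorem}

The greedy algorithm \cite{Chvatal}, run on the table of all points and all primes,
comes within a factor $1+n\ln2$ in deterministic exponential time. So the
polynomial gap cannot be replaced by a superpolynomial one unless
$\mathrm{EXP}=\mathrm{NEXP}$. We do not determine the best $\varepsilon$.

\begin{theorem}[One Prime Theorem]\label{oneprime}
In either setting of Theorem \ref{approx}, it is coNEXP-complete to decide whether a
given basis has minimum cost, even if at most one of its primes is not Essential.
\end{theorem}

These instances have at most one Independent Ancestor Set, and it is spanned by a single
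prime. The Span Basis Theorem of \cite{Feit} asserts that this case has an immediate
solution whenever adding a factor raises the cost. Section \ref{spans} shows that the
assertion already fails for \eqref{example}. It also shows that the problem lies in NP
if input products have at most two factors, and in $\Sigma_2^p$ if weights are unary.

The proofs enlarge example \eqref{example}. One expensive prime can be traded for
exponentially many cheap ones, and the sets of cheap primes that suffice are the
transversals of an exponentially large hypergraph of our choice.

Several ingredients come from earlier work. Gimpel \cite{Gimpel} built functions with a
prescribed covering table. Allender et al.\ \cite{AHMPS} and Feldman \cite{Feldman} did
so with few variables, to prove hardness for truth-table inputs; our encoding of
vertices by products is of the same kind. Short sums with exponentially many primes
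appear in \cite{CM,MS}. Liberatore \cite{Liberatore} splits clauses on new variables to
force them into minimum formulas. That NP-complete problems often become NEXP-complete on
circuit-described inputs is shown in \cite{PY}. The obstacle here is that the input is
itself a short solution of the covering problem. For the two counting costs this places
the problem in $\Sigma_2^p$, and the known hardness of approximation \cite{Umans99} is
at that level. We know of no earlier hardness result for Minimum-Cost Basis beyond
$\Sigma_2^p$.

\section{Hypergraphs and Their Realizations}
\subsection{Short Descriptions}
Our hypergraphs have vertices $v=(i,u)$, with a \emph{class} $i\in\{1,\dots,k\}$ and a
\emph{name} $u\in\{0,1\}^\ell$, where $\ell\ge2$. There is at least one edge, and each
edge has at most one vertex of each class. A \emph{transversal} of $H$ is a set of
vertices that meets every edge. The least size of a transversal is $\tau(H)$, which is
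$\infty$ if $H$ has an empty edge.

Introduce variables $x_{i,j,b}$ for $1\le i\le k$, $1\le j\le\ell$ and $b\in\{0,1\}$.
The \emph{code} $x(e)$ of an edge $e$ sets $x_{i,j,b}=1$ exactly when $e$ has a vertex
$(i,u)$ with $u_j=b$. For $v=(i,u)$ put
\[V_v=x_{i,1,u_1}*\dots*x_{i,\ell,u_\ell}.\]
Since $e$ has at most one vertex of class $i$,
\begin{equation}\label{code}
V_v=1\text{ at }x(e)\quad\Longleftrightarrow\quad v\in e.
\end{equation}

\begin{definition}
A \emph{description} of $H$ consists of the variables $x$, auxiliary variables $y$, and
products $T_1,\dots,T_M$ in these variables, called \emph{tests}. Each test has one, two
or three factors. We require that $x$ is the code of an edge if and only if some $y$
makes every test $0$. Such a pair $(x,y)$ is a \emph{witness} for that edge.
\end{definition}

\begin{lemma}[Hypergraph Lemma]\label{hyper}
For each language in NEXP, a polynomial-time algorithm maps a word of length $g\ge2$ to
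a description of a hypergraph $H$ and a positive integer $D$ in binary, such that
$\tau(H)\le D$ if the word is in the language, and $\tau(H)>gD$ otherwise.
\end{lemma}

This is a scaled-up form of the reduction of Lund and Yannakakis \cite{LY}. It is proved
in Appendix \ref{appHyper}.

\subsection{Realizations}
\begin{definition}\label{realize}
Fix a cost $C$. A sum of primes $f=R_1+\dots+R_N+E_1+\dots+E_S$ \emph{realizes $N$ copies
of $H$ at prices $\lambda,\mu$} if there are distinct implicants $P_{c,v}$ and
\emph{critical points} $\xi_{c,e}$, for $1\le c\le N$, vertices $v$ and edges $e$, with
the following properties.
\begin{enumerate}
\item $E_1,\dots,E_S$ are distinct Essential Primes.
\item For each transversal $U$, the $E_j$ together with the $P_{c,v}$, $c\le N$,
$v\in U$, have sum $f$.
\item If $v$ lies in an edge, then $P_{c,v}$ is a prime of cost $\lambda$.
\item At each critical point, $f=1$ and every $E_j$ is $0$. No prime contains critical
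points with two different values of $c$.
\item A prime that contains $\xi_{c,e}$ either equals $P_{c,v}$ for some $v\in e$, or
costs at least $\mu$.
\end{enumerate}
\end{definition}

\begin{lemma}[Cost Lemma]\label{cost}
For such a realization, let $F=C(E_1)+\dots+C(E_S)$. Then
\[F+N\min\{\lambda\tau(H),\mu\}~\le~\Opt(f)~\le~F+N\lambda\tau(H).\]
\end{lemma}
\begin{proof}
Every vertex of a minimum transversal lies in an edge, so (2) and (3) give the upper
bound. Now take any basis. It includes the $E_j$. For each $c$, consider its primes
that contain some $\xi_{c,e}$. By (4), these $N$ sets are disjoint from each other and
from the $E_j$. By (5), the set for $c$ either has a member of cost at least $\mu$, or
consists of primes $P_{c,v}$ whose vertices meet every edge.
\end{proof}

\section{Flips and Chains}
To \emph{flip} a variable at a point is to change its value and keep all other values.

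\begin{lemma}[Flip Lemma]\label{flip}
If flipping a variable at $\xi$ gives a zero of $f$, then that variable occurs in every
implicant that contains $\xi$. If an implicant $X$ contains $\xi$ and this holds for
each variable of $X$, then $X$ is an Essential Prime.
\end{lemma}
\begin{proof}
An implicant without the variable would contain the zero. In the second case, every
implicant that contains $\xi$ has all the factors of $X$. So $X$ is prime, and no other
prime contains $\xi$.
\end{proof}

\begin{definition}
Let $A_1,\dots,A_h$ be sets of products, called \emph{slots}, and let $w_1,\dots,w_{h-1}$
be new variables. The \emph{chain} on these slots is the sum of the \emph{links}
\[w_{j-1}*X*w_j',\qquad 1\le j\le h,\quad X\in A_j.\]
Here $w_0=1$ and $w_h=0$, so the factors $w_0$ and $w_h'$ are omitted. At a given point,
slot $j$ is \emph{open} if $w_{j-1}=1$ and $w_j=0$. It is \emph{true} if one of its
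members equals $1$.
\end{definition}

A chain equals $1$ exactly when some open slot is true. The sequence $w_0,\dots,w_h$
starts at $1$ and ends at $0$, so some slot is always open. Hence \emph{a chain whose
slots are all true equals $1$, whatever the values of the $w_j$.} On the other hand,
setting $w_1,\dots,w_{j-1}$ to $1$ and the others to $0$ leaves only slot $j$ open. We
call this \emph{parking} the chain at slot $j$. A chain parked at a false slot equals $0$.

Different chains will always have disjoint sets of $w$ variables.

\section{A Realization with Three Factors per Product}\label{three}
Take a description of $H$ and new variables $p,q,r_1,\dots,r_N$. Form the following
chains, where a slot with one member is written without braces.
\begin{itemize}
\item For each class $i$, a \emph{class chain} on the slots
\[q,\quad p',\quad \{x_{i,1,0},x_{i,1,1}\},~\dots,~\{x_{i,\ell,0},x_{i,\ell,1}\},\quad q.\]
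\item For each test $T_t$, a \emph{test chain} whose slots are $q$, then $p$, then the
factors of $T_t$ one at a time, and finally $q$.
\end{itemize}
Let $E_1,\dots,E_S$ be all the links, and put
\[R_c=q*r_c*p,\qquad P_{c,v}=q*r_c*V_v,\qquad f=\sum_c R_c+\sum_j E_j.\]
Each product in this sum has at most three factors. Call $p$ and the $w$ variables
\emph{heavy}, and give them weight $W$. All other variables have weight $1$.

\begin{lemma}\label{linksEssential}
Every link is an Essential Prime of $f$.
\end{lemma}
\begin{proof}
We apply the Flip Lemma. First take a link $w_{j-1}*X*w_j'$ with $1<j<h$. Set $q=0$ and
park all other chains at their first slots. Make the literal $X$ true and the other
member of its slot, if any, false. In this chain set
\[w_1=\dots=w_{j-2}=0,\quad w_{j-1}=1,\quad w_j=0,\quad w_{j+1}=\dots=w_{h-1}=1.\]
Only slots $1$, $j$ and $h$ can be open, and slots $1$ and $h$ are false. Flipping the
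variable of $X$ makes slot $j$ false. Flipping $w_{j-1}$ or $w_j$ makes
$w_1,\dots,w_{h-1}$ nondecreasing, so that only slots $1$ and $h$ can be open. All three
flips give zeros of $f$.

For the end links, start from a point with $q=1$, $p=0$ and all $x$ variables $0$. Park
each class chain at its third slot and each test chain at its second. These slots are
false, so the point is a zero of $f$. Flip $w_1$ in one chain, and call the new point
$\xi$. The only newly open slot is the first, and $\xi$ lies in the link $q*w_1'$.
Flipping either $w_1$ or $q$ at $\xi$ gives a zero. The same argument with $w_{h-1}$
applies to the link $w_{h-1}*q$.
\end{proof}

\begin{lemma}[Weighted Realization Lemma]\label{weighted}
The sum $f$ realizes $N$ copies of $H$ at prices $\lambda=\ell+2$ and $\mu=C(R_c)=W+2$.
Each $E_j$ costs at most $3\mu$.
\end{lemma}
\begin{proof}
Property (1) of Definition \ref{realize} is Lemma \ref{linksEssential}.

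Let $v=(i,u)$, and take a point of $P_{c,v}$. If $p=1$ then $R_c=1$. If $p=0$ then all
slots of the chain for class $i$ are true. So $P_{c,v}$ is an implicant. Next take a
point where $f=1$ but every link is $0$. Some $R_c$ is $1$, so $q=r_c=p=1$. Each test
chain has a false slot, which must be a factor of its test. Hence every test is $0$, and
$x=x(e)$ for some edge $e$. By \eqref{code}, the point lies in $P_{c,v}$ for every
$v\in e$. This proves (2).

To define $\xi_{c,e}$, set $q=r_c=p=1$, set the other $r$ variables to $0$, and let
$(x,y)$ be a witness for $e$. Park each class chain at $p'$ and each test chain at a
false factor of its test. Every link is $0$, and stays $0$ if $q$ or $r_c$ is flipped.
By the Flip Lemma, every prime $X$ containing $\xi_{c,e}$ has the factors $q$ and $r_c$.
This proves (4).

If such an $X$ has a heavy variable, it costs at least $W+2$. Suppose it has none. We
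claim that $X$ has all the factors of some $V_v$. If not, then for each class $i$ there
is a $j$ such that neither $x_{i,j,0}$ nor $x_{i,j,1}$ is an unnegated factor of $X$.
Choose a point of $X$ at which these variables are $0$. As $X$ has no heavy variable, we
may also set $p=0$, park each class chain at the false slot just found, and park each
test chain at $p$. The result is a zero of $f$ in $X$, which is impossible.

Thus $X$ has all the factors of the implicant $P_{c,v}$. Since $X$ is prime,
$X=P_{c,v}$, and $v\in e$ by \eqref{code}. This proves (5).

Finally, let $v\in e$. Both $P_{c,v}$ and $R_c$ contain $\xi_{c,e}$. We have shown that a
prime containing this point has $q$, $r_c$, and either a heavy variable or all $\ell$
factors of some vertex product. No proper subset of the factors of $P_{c,v}$ or of $R_c$
qualifies. So both are primes, and (3) follows.
\end{proof}

\begin{corollary}
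For each $\ell\ge2$ there is a sum of $12\ell+4$ products, each with at most three factors,
and a weighted cost for which every minimum-cost basis has more than $2^\ell$ primes.
\end{corollary}
\begin{proof}
Take $k=N=1$ and let every single vertex be an edge. The $2\ell$ tests
$x_{1,j,0}*x_{1,j,1}$ and $x_{1,j,0}'*x_{1,j,1}'$ describe this hypergraph. There are
$(2\ell+3)+10\ell$ links. With $W=\lambda2^\ell$, the Cost Lemma gives $\Opt(f)<F+\mu$.
So a minimum-cost basis must contain the links and all $2^\ell$ primes $P_{1,v}$.
\end{proof}

A sum of $m$ products has at most $2^m-1$ primes \cite{MS}, so the exponent has the
right order.

\section{A Realization for Costs That Depend on Length}\label{length}
Without weights, we need every competitor of the $P_{c,v}$ to be much longer than they
are, or else every competitor to be much shorter. Two parameters $K\ge1$ and $L\ge0$
will arrange this.

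Let $Z_1,\dots,Z_\ell$ be products of $L$ new unnegated variables each, and put
$Z=Z_1*\dots*Z_\ell$. For each of these variables $z$, add $z'$ to the list of tests.
From now on $M$ counts the enlarged list, and a witness also sets every $z$ to $1$.

For each $\kappa=1,\dots,K$ and each class $i$, form a chain on the $\ell$ slots
\[\{x_{i,j,0}*Z_j,~x_{i,j,1}*Z_j\},\qquad j=1,\dots,\ell.\]
Let $G_\kappa$ be the sum of the $k$ chains with index $\kappa$. A \emph{segment} of one
of these chains is a product
\[w_{j_0-1}*\Bigl(\prod_{j=j_0}^{j_1}x_{i,j,b_j}*Z_j\Bigr)*w_{j_1}',
\qquad 1\le j_0\le j_1\le\ell,\quad b_j\in\{0,1\}.\]
The segments with $j_0=1$ and $j_1=\ell$ are the products $V_v*Z$. The others are
\emph{proper}. A proper segment has a $w$ variable, and has at most $(\ell-1)(L+1)+2$
factors.

\begin{lemma}[Segment Lemma]
The primes of $G_\kappa$ are the segments of its chains.
\end{lemma}
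\begin{proof}
If $w*X$ and $w'*Y$ have opposite factors only in the variable $w$, their
\emph{consensus} is $X*Y$. Only $w$ variables occur with both signs in segments. So two
segments have a consensus exactly when they occupy adjacent intervals of one chain, and
the consensus is their concatenation. Thus the links generate all segments, the segments
have sum $G_\kappa$, and they are closed under consensus.

No segment has all the factors of another, because a segment on a strictly smaller
interval has a $w$ factor that the larger one lacks. By Blake's theorem (see
\cite{Brown}), a sum that is closed under consensus, and in which no product has all the
factors of another, consists of exactly the primes of its function.
\end{proof}

Take new variables $a_1,\dots,a_M$, $p_1,\dots,p_K$, $q$ and $r_1,\dots,r_N$. In this
section $a=a_1*\dots*a_M$ and $p=p_1*\dots*p_K$, and $a^{(t)}$ is $a$ with the factor
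$a_t$ removed. Let $E_1,\dots,E_S$ be the products
\[a*p_\kappa'*Y\quad(Y\text{ a link of }G_\kappa,~1\le\kappa\le K),\qquad\quad
a^{(t)}*q*p*T_t\quad(1\le t\le M).\]
Put
\[R_c=a*q*r_c*p,\qquad P_{c,v}=a*q*r_c*V_v*Z,\qquad f=\sum_cR_c+\sum_jE_j.\]
Each $P_{c,v}$ has $d_0=M+2+\ell(L+1)$ factors. Let $\xi_{c,e}$ be a point at which
$R_c=1$, the other $r$ variables are $0$, and $(x,y,z)$ is a witness for $e$.

\begin{lemma}[Length Realization Lemma]\label{lengthLemma}
The $R_c$ are primes. For any cost $\gamma(|X|)$, properties (1)--(4) of Definition
\ref{realize} hold with $\lambda=\gamma(d_0)$. If a prime $X$ contains $\xi_{c,e}$ and is
not $P_{c,v}$ for any $v\in e$, then
\begin{enumerate}
\item[(a)] $|X|\ge |R_c|=M+2+K$;
\item[(b)] if $K=1$, then $|X|\le d_0-L+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
For property (1) we use the Flip Lemma. When $a_t=0$, the function $f$ equals
$a^{(t)}*q*p*T_t$. So any point of that product with $a_t=0$ will do. For
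$a*p_\kappa'*Y$, take a point of it at which $q=0$, the other $p$ variables are $1$, and
the $x$ variable of $Y$ is the only $x$ variable equal to $1$. Flipping any variable of
this product gives a zero of $f$.

At a point of $P_{c,v}$ every $G_\kappa$ equals $1$. Either some $p_\kappa$ is $0$ or
$R_c=1$, so $P_{c,v}$ is an implicant. At a point where $f=1$ and all $E_j$ are $0$, some
$R_c$ is $1$ and every test is $0$. Then $Z=1$ and $x=x(e)$ for an edge $e$, which gives
property (2).

At $\xi_{c,e}$ all $E_j$ are $0$, and flipping $q$, $r_c$ or any $a_t$ gives a zero of
$f$. So every prime $X$ containing $\xi_{c,e}$ has the $M+2$ factors of $a*q*r_c$. This
gives property (4).

Such an $X$ has no negated $p$ variable. Suppose that $p_\kappa$ is not a factor of $X$.
We can then set $p_\kappa=0$ and the other $p$ variables to $1$ without leaving $X$.
With these values and $a=1$, the function $f$ equals $G_\kappa$. Hence the factors of
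$X$ in the variables of $G_\kappa$ form an implicant of $G_\kappa$. By the Segment Lemma
they include a segment. If this segment is $V_v*Z$, then $X=P_{c,v}$ because $X$ is
prime, and $v\in e$ by \eqref{code}.

Otherwise, for every $\kappa$, the prime $X$ has either $p_\kappa$ or a $w$ variable of
$G_\kappa$. This proves (a). It also shows that no prime containing $\xi_{c,e}$ is formed
by a proper subset of the factors of $R_c$, or of $P_{c,v}$ with $v\in e$. So these
products are primes, and property (3) holds.

Finally let $K=1$. If $X$ has the factor $p_1$, then $X=R_c$. If not, $X$ includes a
proper segment $Y$. The product $a*q*r_c*Y$ is an implicant, so it equals $X$. In both
cases $|X|\le M+2+(\ell-1)(L+1)+2=d_0-L+1$.
\end{proof}

\section{Proofs of the Theorems}
Minimum-Cost Basis is in NEXP for all the costs considered: list the primes among the
$3^n$ products, guess a set of them, and check its sum and its cost. In the same way,
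whether a given basis has minimum cost is a question in coNEXP.

For hardness, fix a language in NEXP and a word of length $g$. We may assume that $g$
exceeds any fixed constant. Let $H$ and $D$ come from the Hypergraph Lemma. All the
parameters $K$, $L$, $N$ and $\log W$ chosen below are polynomial in $g$, so the
instances can be written in polynomial time.

\begin{lemma}\label{prices}
In either setting of Theorem \ref{approx}, there is a constant $\eta$ such that any
number $N$ of copies of $H$ can be realized with
\[\lambda gD/\eta~\le~\mu~\le~\lambda gD,\qquad C(R_c)=\mu,\qquad C(E_j)\le\eta\mu.\]
The numbers $S$, $\lambda$ and $\mu$ do not depend on $N$.
\end{lemma}
\begin{proof}
For weighted costs, use Lemma \ref{weighted} with $W=(\ell+2)gD-2$ and $\eta=3$.

For the cost $\beta^{|X|}$, use Lemma \ref{lengthLemma} with $L=0$ and
$K=\ell+\lfloor\log_\beta (gD)\rfloor$. By part (a) we may take
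$\mu=C(R_c)=\beta^{K-\ell}\lambda$. Each $E_j$ has at most $M+K+3=|R_c|+1$ factors, so
$\eta=\beta$ works.
\end{proof}

\begin{proof}[Proof of the Hardness Theorem]
It suffices to realize one copy of $H$ with $\mu>\lambda D$. The Cost Lemma then shows
that $\Opt(f)\le F+\lambda D$ if and only if $\tau(H)\le D$, and $R_1$ is the only input
prime that can fail to be Essential.

For weighted costs, Lemma \ref{prices} provides the realization. For an exponential
cost, let $d$ be the least integer with $\beta^d>D$, and use Lemma \ref{lengthLemma}.
If the cost is increasing, take $L=0$ and $K=\ell+d$. By part (a) we may take
$\mu=\gamma(d_0+d)$. If it is decreasing, take $K=1$ and $L=d+1$. By part (b) we may take
$\mu=\gamma(d_0-d)$. In both cases $\mu\ge\beta^d\lambda>\lambda D$.
\end{proof}

\begin{proof}[Proof of the Approximation Theorem]
Use Lemma \ref{prices} with $N=gS$, and put $B=2\eta S\mu$. If $\tau(H)\le D$, then
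\[\Opt(f)\le\eta S\mu+gS\lambda D\le B.\]
If $\tau(H)>gD$, then $\lambda\tau(H)>\mu$, so
\[\Opt(f)\ge N\mu=\frac{g}{2\eta}\,B.\]
The length $s$ of the instance is polynomial in $g$. Hence $g/(2\eta)>s^\varepsilon$ for
some fixed $\varepsilon>0$ and all large $g$.
\end{proof}

\begin{proof}[Proof of the One Prime Theorem]
Use Lemma \ref{prices} with $N=1$. The input is a basis of cost $F+\mu$. If
$\tau(H)\le D$, then $\Opt(f)\le F+\lambda D<F+\mu$. If $\tau(H)>gD$, then
$\Opt(f)\ge F+\mu$. So the input has minimum cost exactly when the word is not in the
language.
\end{proof}

\section{Spans and Simple Cases}\label{spans}
\subsection{Ancestor Sets Spanned by One Prime}
In the terminology of \cite{Feit}, a product is \emph{free} if the Essential Primes
generate it by consensus. The \emph{span} of a prime $R$ consists of the non-free
products generated when $R$ is added. The \emph{ancestors} of a product are found by
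tracing its consensus steps backward through non-free products. An Independent Ancestor
Set is a minimal set of ancestors.

Suppose that the Essential Primes and one non-free prime $R$ form a basis. Every non-free
product generated by the primes is then in the span of $R$. So there is a single
Independent Ancestor Set, and $R$ spans it. The Span Basis Theorem of \cite{Feit} states
that a cheapest spanning prime is a minimum-cost cover of that set, provided that the
cost is constant or rises whenever a factor is added.

The statement is correct for constant costs, but not under the second hypothesis. In
\eqref{example}, $p*r$ is the only spanning prime. Give $p$ weight $4$ and the other
variables weight $1$. Then $p*r$ costs $5$, while $r*x$ and $r*y$ together cost $4$. The
argument in \cite{Feit} assumes that each factor of the spanning prime occurs in every
competing cover. Here the factor $p$ is supplied by the free product $p*x'*y'$. By the One
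Prime Theorem, no polynomial-time test can tell when the conclusion holds for weighted
costs.

\subsection{Two Easier Cases}
\begin{lemma}
For weighted costs, Minimum-Cost Basis is in NP if every input product has at most two
factors. It is in $\Sigma_2^p$ if the weights are written in unary.
\end{lemma}
\begin{proof}
The consensus of two products with at most two factors again has at most two. So in the
first case there are $O(n^2)$ primes, and iterated consensus finds them in polynomial
time. A guessed set of primes is a basis exactly when it generates them all.

In the second case, extend each input product to a prime. This gives a basis whose cost
is polynomial in the input length. Each prime costs at least $1$, so a minimum-cost basis
has polynomially many members. Guess them, and for each factor of each member guess a
zero of $f$ showing that the factor cannot be removed. It remains to check the cost, and
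to check at all points that the sum equals $f$.
\end{proof}

Thus both the three factors and the binary weights in Theorem \ref{hardness}(1) are
needed, the latter unless $\Sigma_2^p=\mathrm{NEXP}$.

\appendix
\section{Proof of the Hypergraph Lemma}\label{appHyper}
We use two published theorems.
\begin{enumerate}
\item \emph{The PCP theorem for NEXP} \cite{BFL,ALMSS,BGHSV}. For each language in NEXP
there are a constant $d$ and a polynomial-time verifier with the following properties. On
a word of length $g$ it uses $\rho=g^{O(1)}$ random bits to select $d$ positions of a
proof string nonadaptively, and reads those bits. If the word is in the language, some
proof is always accepted. Otherwise every proof is accepted with probability at most
$1/2$.
\item \emph{Parallel repetition} \cite{Raz,Holenstein}. Suppose that two players, who
cannot communicate and who each answer with $d$ bits, can win a one-round game with
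probability at most $1-\delta$, where $\delta>0$. Then they can win all of $\nu$
independent copies played at once with probability at most $\theta^\nu$, where $\theta<1$
depends only on $d$ and $\delta$.
\end{enumerate}

\subsection{The Game}
Choose a random string $u\in\{0,1\}^\rho$ and an index $j\le d$ uniformly. Then choose
$(\tilde u,\tilde\jmath)$ uniformly among the pairs that query the same position as
$(u,j)$. Both $u$ and $\tilde u$ are uniformly distributed. The first player receives $u$
and the second receives $\tilde u$. Each answers with values for the $d$ queries of that
string. The answers are \emph{compatible}, and the players win, if the verifier accepts
both and they agree wherever a query of $u$ coincides with a query of $\tilde u$. The
reduction never needs to sample this distribution.

Suppose that the word is not in the language, and fix deterministic strategies. Build a
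random proof as follows. For each position that is ever queried, choose uniformly a pair
$(\tilde u,\tilde\jmath)$ that queries it, and copy the second player's bit. Every proof
is rejected for at least half of the strings $u$. For such a $u$, the first player's
answer is rejected or differs from the proof at some query. So with probability at least
$1/(2d)$, that answer is rejected or differs from the proof at query $j$. Given $(u,j)$,
the proof bit has the same distribution as the second player's bit in the game. Hence the
players win with probability at most $1-1/(2d)$.

Repeat the game $\nu=O(\log g)$ times, with $\nu\ge2$ and $\theta^\nu<1/(8g^2)$. Questions
now have $\ell=\rho\nu$ bits, and each is uniformly distributed. The answer set
$\Gamma=\{0,1\}^{d\nu}$ has polynomial size. For any two questions, call two answers
compatible if they are compatible in every copy. This can be checked in polynomial time.

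\subsection{The Hypergraph}
The classes are the pairs $(1,\alpha)$ and $(2,\alpha)$ with $\alpha\in\Gamma$, and the
names are the questions. For any questions $u,\tilde u$ and any $A\subseteq\Gamma$, the
edge $e(u,\tilde u,A)$ consists of
\begin{itemize}
\item the vertices $((1,\alpha),u)$ with $\alpha\notin A$, and
\item the vertices $((2,\tilde\alpha),\tilde u)$ such that $\tilde\alpha$ is compatible,
for these questions, with some $\alpha\in A$.
\end{itemize}
It has at most one vertex of each class. The triple $(u,\tilde u,A)$ has polynomial
length and determines the code of the edge in polynomial time. The Cook--Levin
construction therefore gives a 3-CNF formula in $x$ and auxiliary variables $y$ that can
be satisfied exactly when $x$ is the code of an edge. The negations of its clauses are
the tests. Put $D=2^{\ell+1}$.

If the word is in the language, let $\alpha(u)$ be the answer read from a proof that is
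always accepted. Choose the $D$ vertices $((1,\alpha(u)),u)$ and $((2,\alpha(u)),u)$. Any
two such answers are compatible. So $e(u,\tilde u,A)$ is met in its first part if
$\alpha(u)\notin A$, and in its second part otherwise. Hence $\tau(H)\le D$.

Conversely, suppose that a transversal $U$ has at most $gD$ vertices. Let $A_1(u)$ and
$A_2(u)$ be the sets of $\alpha$ for which $U$ contains $((1,\alpha),u)$ and
$((2,\alpha),u)$, respectively. The edge $e(u,\tilde u,A_1(u))$ can be met only in its
second part. Thus $A_1(u)$ and $A_2(\tilde u)$ contain a compatible pair for all
$u,\tilde u$.

In the repeated game, the mean of $|A_1(u)|+|A_2(\tilde u)|$ is $|U|/2^\ell\le2g$. With
probability at least $1/2$ this sum is at most $4g$, and then
$|A_1(u)|\,|A_2(\tilde u)|\le4g^2$. Players who answer uniformly at random from these sets
win with probability at least $1/(8g^2)$. By the choice of $\nu$, the word is in the
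language. This proves Lemma \ref{hyper}. \qed

\end{document}
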